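# Poisson Learning in High Dimensions: How Many Labels Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels Poisson learning needs when the data has $d$ irrelevant features and unlabeled data is unlimited. The answer is a stretched exponential. Classification is asymptotically no better than guessing until the logarithm of the number of labels reaches order $d^\theta$, where $\theta=\lambda/(\lambda+2\kappa)$ and $\lambda,\kappa$ are Laplacian eigenvalues attached to the classes and to the noise. At this scale we compute the limiting accuracy, which for two classes follows an *arctangent law*. The results hold for general signal and noise spaces, both on finite graphs and in the continuum. We also show that diffusing the sources for a time $O(\log d)$ makes polynomially many labels sufficient, and that nonuniform noise can keep the standard continuum equation at chance level for every subexponential number of labels.

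## 1. Introduction

Graph-based semi-supervised learning spreads a few labels over a large data set by following its geometry. The classical method is Laplace learning (Zhu et al., 2003), whose solutions become nearly constant when labels are scarce (Nadler et al., 2009). Calder, Cook, Thorpe and Slepčev (2020) introduced *Poisson learning*, in which the labels act as point sources, and obtained strong results with one label per class. They attributed this in part to a conjectured continuum limit, a Poisson equation weighted by the squared data density $\rho^2$, which is well-posed for any number of labels. Bungert et al. (2024) proved convergence to this equation, with $\ell^1$ rates, on Euclidean domains.

Convergence does not tell us whether the limit classifies correctly, a distinction stressed by Calder and Drenska (2024). Results on accuracy exist for other methods. Hoffmann et al. (2020) treat probit and one-hot methods on nearly disconnected clusters, and Mai and Couillet (2018) treat Laplacian regularization when the sample size is proportional to the dimension. Cabannes et al. (2021) obtain dimension-independent rate exponents by adding kernel regularization. For Poisson learning, we know of no result on how the number of labels must grow with the dimension.

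In this paper, we answer this question for data consisting of a signal and $d$ independent irrelevant features. The simplest case is the hypercube $\{0,1\}^{d+1}$, with the first bit as the class. With $m=\exp(\alpha d^{1/3})$ random labels per class, we show that the accuracy converges to
$$\frac12+\frac1\pi\arctan\Big(\frac{4\sqrt2}{\pi}\,\alpha^{3/2}\Big).$$
Thus no polynomial number of labels beats guessing, while a label rate of $n^{-1+o(1)}$, with $n$ the number of vertices, gives accuracy tending to one. The cause is that the Green's function between random points has a tail of order $1/(M\log M)$ at level $M$. Averaging over $m$ labels therefore reduces the noise by a factor of only $\log m$.

Stable limits are known for sums of random exponentials (Ben Arous et al., 2005). The closest work to ours is that of Biroli and Mézard (2024), who find them for kernel density estimators with exponentially many samples, with an index depending on the bandwidth. Weights of tail index one also occur in the Hilbert kernel estimator (Devroye et al., 1998). In our setting the index and the exact tail constant follow from conservation of flux in the Poisson equation, and the threshold comes from balancing this tail against the decay of class information along the random walk.

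Section 2 gives the model, its random walk interpretation and the main results. Section 3 presents a remedy, and Section 4 works out two examples. All proofs are in Appendix A.

## 2. Poisson learning with irrelevant features

A data point is a pair $x=(s,z)$, with signal $s\in\mathcal S$ and noise $z=(z_1,\dots,z_d)\in\mathcal F^d$. The spaces $\mathcal S$ and $\mathcal F$ stay fixed as $d\to\infty$. Either both are of type (G), or both are of type (M).

- **(G)** A finite connected weighted graph with at least two vertices, with the uniform probability measure and the unnormalized graph Laplacian.
- **(M)** A closed connected Riemannian manifold of positive dimension, with a smooth positive probability density $\varrho$ and the Laplacian $-\varrho^{-1}\operatorname{div}(\varrho\nabla\,\cdot)$.

We write $\mu$ and $\nu$ for the measures on $\mathcal S$ and $\mathcal F$, and $\mathcal L_{\mathcal S}$ and $\mathcal L_{\mathcal F}$ for the Laplacians. The data space $\mathcal S\times\mathcal F^d$ carries the measure $\mu_d=\mu\otimes\nu^d$ and the sum $\mathcal L$ of the Laplacians of its factors. In case (G) it is the Cartesian product graph.

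There are $k\ge2$ classes. Class $a$ has distribution $f_a\mu\otimes\nu^d$, where the $f_a$ are bounded probability densities, not all equal. We independently draw $m$ labeled points $x_{a1},\dots,x_{am}$ from each class. Poisson learning solves
$$\mathcal Lu=\sum_{a=1}^k\sum_{j=1}^m\Big(\mathbf e_a-\frac1k\mathbf 1\Big)\delta_{x_{aj}},\qquad\int u\,d\mu_d=0,\tag{2.1}$$
where $\delta_x$ has unit mass with respect to $\mu_d$, and assigns $x$ to the class $\arg\max_a u_a(x)$. The *accuracy* $\mathrm{Acc}$ is the probability, given the labeled points, that a new point from a uniformly chosen class is classified correctly.

In case (G), this is the method of Calder et al. (2020). They weight the mean of $u$ by degrees, which does not affect the results of this section (Remark A.2). In case (M), their continuum equation for a data density $\rho(s)$ corresponds to $d\mu\propto\rho^2\,d\mathrm{Vol}$ and uniform $\nu$.

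Let $\kappa$ be the smallest positive eigenvalue of $\mathcal L_{\mathcal F}$, and let $\ell$ be its multiplicity. Let $\lambda_1$ be the smallest positive eigenvalue of $\mathcal L_{\mathcal S}$. Put $\bar f=\frac1k\sum_af_a$. Let $\lambda\ge\lambda_1$ be the smallest eigenvalue of $\mathcal L_{\mathcal S}$ on whose eigenspace some $f_a-\bar f$ has a nonzero projection, and denote these projections by $\varphi_a$. Then, uniformly on $\mathcal S$,
$$e^{-t\mathcal L_{\mathcal S}}(f_a-\bar f)=e^{-\lambda t}(\varphi_a+o(1))\quad\text{as }t\to\infty.\tag{2.2}$$

### 2.1 Random walk interpretation

Let $h_t$ and $p_t$ be the heat kernels of $\mathcal S$ and $\mathcal F$ with respect to $\mu$ and $\nu$. Set $K_t(z,z')=\prod_{i=1}^dp_t(z_i,z_i')$. The solution of (2.1) is $u_a=U_a-\frac1k\sum_{a'}U_{a'}$, where
$$U_a(x)=\sum_{j=1}^mG(x,x_{aj}),\qquad G(x,x')=\int_0^\infty\big(h_t(s,s')K_t(z,z')-1\big)\,dt.\tag{2.3}$$
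Each label thus votes for its class, with a weight equal to the excess time that its random walk spends at $x$.

The noise coordinates mix at time $T=\frac1{2\kappa}\log(\ell d)$. Their occupation density up to this time is
$$V(z,z')=\int_0^TK_t(z,z')\,dt.$$
It carries no information about the classes, and it has a heavy tail.

**Proposition 2.1.** *There are sets $\mathcal T_d\subset\mathcal F^d$ with $\nu^d(\mathcal T_d)\to1$ such that, whenever $M=M_d\to\infty$ and $\log M=o(d)$,*
$$\nu^d\{z':V(z,z')>M\}=\frac{1+o(1)}{2\kappa M\log M}\quad\text{uniformly in }z\in\mathcal T_d.$$

A sum of $m$ votes therefore fluctuates on the scale $b=m/(2\kappa\log m)$.

The size of the signal can be anticipated as follows. Even from the most influential of the $m$ labels, the visits to $x$ take place near the time
$$t_m=\frac1{2\kappa}\log\frac{\ell d}{2\log m}.$$
Earlier visits would come from points too rare to appear among the labels. By (2.2), the class information remaining after time $t_m$ is $m\lambda^{-1}e^{-\lambda t_m}\varphi_a$. Dividing by $b$ gives the signal-to-noise ratio
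$$\beta_d=\frac{2\kappa\log m}{\lambda}\Big(\frac{2\log m}{\ell d}\Big)^{\lambda/2\kappa}.$$

The next theorem confirms this picture. Let $\Lambda_1,\dots,\Lambda_k$ be independent *Landau* variables, that is, $1$-stable variables with
$$\mathbb Ee^{i\zeta\Lambda_a}=\exp\int_0^\infty\big(e^{i\zeta y}-1-i\zeta y\mathbb 1_{y\le1}\big)\frac{dy}{y^2}.$$

**Theorem 2.2.** *Let $m\to\infty$ and $\log m=o(d)$. Fix $s\in\mathcal S$ and let $z\sim\nu^d$ be independent of the labels. Then*
$$\frac{u_a(s,z)}{b}=\beta_d\varphi_a(s)+\Lambda_{a,d}(z)-\frac1k\sum_{a'}\Lambda_{a',d}(z)+o_P(1+\beta_d),$$
*where $(\Lambda_{a,d}(z))_a$ depends only on noise coordinates and converges in law to $(\Lambda_a)_a$. For two independent choices of $z$ and the same labels, the convergence holds jointly, with independent limits.*

### 2.2 The label threshold

For $0\le\beta<\infty$ define
$$A(\beta)=\frac1k\sum_{a=1}^k\int\mathbb P\Big(a=\arg\max_{a'}\{\Lambda_{a'}+\beta\varphi_{a'}(s)\}\Big)f_a(s)\,d\mu(s).$$
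When $\arg\max_a\varphi_a(s)$ is unique for almost every $s$, let $A(\infty)$ be the accuracy of this noiseless rule. Our main result is the following.

**Theorem 2.3.** *Let $\theta=\lambda/(\lambda+2\kappa)$. Suppose that $m\ge1$, $\log m=o(d)$ and $d^{-\theta}\log m\to\alpha\in[0,\infty]$. Then the following limits hold in probability.*

1. *If $\alpha=0$, then $\mathrm{Acc}\to1/k$.*
2. *If $0<\alpha<\infty$, then $\mathrm{Acc}\to A(\beta)$, where $\beta=\frac{2\kappa\alpha}{\lambda}\big(\frac{2\alpha}{\ell}\big)^{\lambda/2\kappa}$.*
3. *If $\alpha=\infty$ and $A(\infty)$ is defined, then $\mathrm{Acc}\to A(\infty)$.*

*Moreover, $A(0)=1/k$ and $A'(0)>0$, so the exponent $\theta$ is sharp in every instance of the model.*

The difference $\Lambda_1-\Lambda_2$ has characteristic function $e^{-\pi|\zeta|}$, so it is Cauchy with scale $\pi$. For two classes we obtain the arctangent law
$$A(\beta)=\frac12+\frac1{2\pi}\int(f_1-f_2)\arctan\Big(\frac{\beta(\varphi_1-\varphi_2)}{\pi}\Big)d\mu.\tag{2.4}$$

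**Remark 2.4.** The noise space enters only through $\kappa$ and $\ell$. If the classes are well separated, in the sense that $\lambda/\kappa$ is small, then $\theta$ is small and the prefactor in $\beta_d$ is large. The theorem is therefore compatible with good performance from few labels at moderate $d$. However, no fixed separation makes polynomially many labels sufficient.

### 2.3 Nonuniform noise

So far the noise has been drawn from the invariant measure $\nu$ of the random walk. If each noise coordinate has a nonuniform density $\sigma$, then the $\rho^2$-weighted equation has $\nu\propto\sigma^2$, and the two differ. This mismatch is costly.

**Theorem 2.5.** *In case (M), let class $a$ have distribution $f_a\mu\otimes\sigma^{\otimes d}$, where $\sigma$ has a smooth positive density. Assume that $\int\psi\,d\sigma\neq0$ for some eigenfunction $\psi$ of $\mathcal L_{\mathcal F}$ with eigenvalue in $(0,2\kappa)$. Then $\mathbb E\,\mathrm{Acc}\to1/k$ whenever $\log m=o(d)$.*

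The proof shows that a single label, selected by its noise coordinates alone, outweighs all the others together.

Dividing each edge weight by the square roots of the two degrees changes the continuum weight from $\rho^2$ to $\rho$ (Coifman and Lafon, 2006). Then $\nu=\sigma$, and Theorem 2.3 applies to every smooth positive noise density. The normalization of the graph can thus decide whether subexponentially many labels are of any use.

## 3. Delayed Poisson learning

We return to noise with law $\nu$. The heavy tail is produced before time $T$, which suggests starting the integral in (2.3) at a later time $\tau$. The result is $u^\tau=e^{-\tau\mathcal L}u$, the solution of (2.1) with each source diffused for time $\tau$.

Smoothing of this kind is familiar. It is related to spectral cutoffs (Belkin and Niyogi, 2002), and Bungert et al. (2024) use it as a proof device. In our model it removes the stretched exponential.

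**Theorem 3.1.** *Assume $A(\infty)$ is defined. The accuracy of $\arg\max_au^\tau_a$ converges in probability to $A(\infty)$ in each of the following cases.*

1. *$\tau=T$ and $m/d^{\lambda/\kappa}\to\infty$.*
2. *$\lambda=\lambda_1<\kappa$, $\tau=(\log d)/(\kappa-\lambda)$, and $m\to\infty$ arbitrarily slowly.*

The failure in Theorem 2.3 is therefore due to the point sources. Far fewer labels already contain the necessary information.

## 4. Examples

**Hypercube.** Let $\mathcal S$ and $\mathcal F$ be single edges with weights $w$ and $1$, and let the class be $s$. Then $\lambda=2w$, $\kappa=2$, $\ell=1$ and $\theta=w/(w+2)$. The limiting accuracy is
$$\frac12+\frac1\pi\arctan\frac{2(2\alpha)^{1+w/2}}{\pi w}.$$
The case $w=1$ is the formula in the introduction. For $w<1$, the two classes are exactly the sign sets of the Fiedler vector. Poisson learning still needs $\log m$ of order $d^{w/(w+2)}$, while its delayed version has accuracy tending to one for any $m\to\infty$.

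**Torus.** Let $\mathcal S=\mathcal F$ be the unit circle with uniform measure, and let the classes be the two halves $\{\pm\sin s>0\}$. Then $\lambda=\kappa=1$, $\ell=2$, $\theta=1/3$ and $\varphi_1-\varphi_2=\frac8\pi\sin s$. The limiting accuracy is
$$\frac12+\frac1{\pi^2}\int_0^\pi\arctan\Big(\frac{16\alpha^{3/2}}{\pi^2}\sin s\Big)ds.$$

Now give each noise angle $\omega$ the density $\sigma\propto1+\eta\cos\omega$, with $\nu\propto\sigma^2$ and $\eta\ne0$ small. The first two positive eigenvalues are close to $1$. The projection of $d\sigma/d\nu$ onto their eigenfunctions is $-\eta\cos\omega+O(\eta^2)$, which is nonzero. By Theorem 2.5, the expected accuracy now tends to $1/2$ for every $m=e^{o(d)}$.

## 5. Conclusion

With $d$ irrelevant features, Poisson learning begins to classify at $\exp(\Theta(d^\theta))$ labels, and its accuracy at this scale is determined by a $1$-stable law. Delaying the random walk lowers the requirement to a polynomial, and a mismatch between the data and the invariant measure can raise it beyond every subexponential rate.

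Our results concern full product graphs and the continuum equation. We have not treated finite random samples of a manifold, the range where $\log m$ is proportional to $d$, or Poisson MBO.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $d$ or $m$, and $d$ is always taken large.

### A.1 Proofs for Section 2.1

**Notation and heat kernel bounds.** On a graph, let $\nabla f(\omega)$ be the vector with entries $\sqrt{w_{\omega\omega'}/2}\,(f(\omega')-f(\omega))$. Then $\int\nabla f\cdot\nabla g=\int g\,\mathcal Lf$ in both (G) and (M). Gradients of kernels act on the second variable, and $\nabla_i$ acts on $z_i'$. We write $Q(f)=\int f\,dQ$ and $\nu^2=\nu\otimes\nu$.

Let $\xi(\omega,\omega')$ be the kernel of the projection onto the $\kappa$-eigenspace of $\mathcal L_{\mathcal F}$. It has mean zero in each variable, and
$$\int\xi(\omega,\cdot)\xi(\tilde\omega,\cdot)\,d\nu=\xi(\omega,\tilde\omega),\qquad\int\xi(\omega,\omega)\,d\nu=\ell,\qquad\nu^2(|\nabla\xi|^2)=\kappa\ell.$$

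In case (G), let $\mathcal H$ be the Euclidean space of functions on $\mathcal F^2$. In case (M), let $\mathcal H=H^N(\mathcal F^2)$, with $N$ so large that $\mathcal H$ is an algebra embedded in $C^1$. Denote the dual norm by $\|\cdot\|_*$. Put
$$r=e^{-\kappa t},\qquad v=r\sqrt{\ell d},$$
so that $v=1$ at $t=T$. By the eigenfunction expansion and positivity of $p_t$, there is $\delta\in(0,1]$ such that, for any fixed $t_0>0$,
$$\|p_t-1-r\xi\|_{\mathcal H}+\|\log p_t-r\xi\|_{\mathcal H}\le Cr^{1+\delta}\quad(t\ge t_0).\tag{A.1}$$

Define
$$Q=\frac1d\sum_{i=1}^d\delta_{(z_i,z_i')},\qquad D=\|Q-\nu^2\|_*,\qquad Z=\frac1{\sqrt{\ell d}}\sum_{i=1}^d\xi(z_i,z_i').$$

For $t\le1$ we use the standard bounds $p_t+|\nabla p_t|\le Ct^{-C}$, together with $p_t\le Ct^{-C}e^{-c\,\mathrm{dist}^2/t}$ in case (M). In case (G), $p_t\le C$ everywhere and $p_t\le Ct$ off the diagonal. Let $g_0=\mathbb 1_{\omega\ne\omega'}$ in case (G), and let $g_0\not\equiv0$ be smooth with $0\le g_0\le\mathrm{dist}^2$ in case (M). Suppose $Q(g_0)$ is bounded below by a positive constant, as it is when $D$ is small. Multiplying the bounds over the coordinates gives, for a small fixed $t_0$,
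$$K_t+|\nabla_iK_t|\le t^{cd}\quad(t\le t_0).\tag{A.2}$$

Let $\mathcal T_d$ be the set of $z$ with $\|\frac1d\sum_i\delta_{z_i}\otimes\nu-\nu^2\|_*\le\sqrt{(\log d)/d}$. The square of this norm has mean $O(1/d)$, so $\nu^d(\mathcal T_d)\to1$. On $\mathcal T_d$ we have $\frac1d\sum_i\xi(z_i,z_i)\to\ell$.

From now on, fix an arbitrary sequence $z\in\mathcal T_d$ and let $z'\sim\nu^d$. Then $Z$ has mean zero and variance $1+o(1)$. Also $\mathbb EK_t=1$, and
$$\mathbb E(K_t-1)^2=\prod_ip_{2t}(z_i,z_i)-1\le Cv^2\quad(t\ge T).\tag{A.3}$$

Given $M\to\infty$ with $\log M=o(d)$, set
$$\gamma=\sqrt{2\log M},\qquad\varepsilon=C_0\sqrt{\log(Md)/d}\to0.$$
Changing one $z_i'$ changes $D$ by at most $C/d$, and $\mathbb ED\le C\sqrt{(\log d)/d}$. For a large constant $C_0$, McDiarmid's inequality gives
$$\mathbb P(D>\varepsilon)\le(Md)^{-3}.\tag{A.4}$$

The next lemma uses a log-normal approximation of $K_t$, of the kind familiar from the cutoff phenomenon (Diaconis et al., 1990). We need it only to leading order in the exponent.

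**Lemma A.1.** *The following hold uniformly on $\{D\le4\varepsilon\}$.*

*(a) $\log V\le Z_+^2/2+o(\gamma^2)$. If $Z\ge\gamma$, then $\log V\ge\gamma Z-\gamma^2/2-o(\gamma^2)$.*

*(b) $|\nabla_iV|\le C\varepsilon V+1/d$ for all $i$.*

*(c) Where $V/M$ lies in a fixed compact subset of $(0,\infty)$, we have $|\nabla V|^2=(\kappa+o(1))\gamma^2V^2$.*

*Proof.* For $t\ge t_0$ write
$$d^{-1}\log K_t=\nu^2(\log p_t)+(Q-\nu^2)(\log p_t).$$
Since $\nu^2(p_t)=1$, Taylor expansion shows that the first term is $-\ell r^2/2+O(r^{2+\delta})$. It is strictly negative by Jensen's inequality, so it is at most $-cr^2$ for all $t\ge t_0$. By (A.1), the second term is $rQ(\xi)+O(\varepsilon r^{1+\delta})$, and $|Q(\xi)|\le C\varepsilon$. Therefore
$$\log K_t=vZ-\frac{v^2}2+O\big(dr^{1+\delta}(r+\varepsilon)\big),\tag{A.5}$$
and $K_t\le e^{-cdr^2}$ when $r\ge C_1\varepsilon$ with $C_1$ large. Only one factor of $K_t$ depends on $z_i'$, so in both (G) and (M)
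$$\nabla_iK_t=K_t\frac{\nabla p_t}{p_t}(z_i,z_i')=rK_t\big(\nabla\xi(z_i,z_i')+O(r^\delta)\big).\tag{A.6}$$

By these bounds and (A.2), after enlarging $C_1$, all times with $r\ge C_1\varepsilon$ together contribute at most $1/d$ to $V$ and to $|\nabla_iV|$. Now (b) follows from (A.6).

For the remaining times, the error in (A.5) is $O(\varepsilon^\delta\log(Md))$. This is $O(\varepsilon^\delta\gamma^2)$ if $M\ge d$ and $o(1)$ if $M\le d$, so it is $o(\gamma^2)$. With $v_1=C_1\varepsilon\sqrt{\ell d}\ge3\gamma$, we obtain
$$V=O(1/d)+\int_1^{v_1}e^{vZ-v^2/2+o(\gamma^2)}\frac{dv}{\kappa v},\tag{A.7}$$
where the first term is nonnegative. Completing the square gives the upper bound in (a). Restricting to $v\in[\gamma,\gamma+1]$ gives the lower bound.

In the setting of (c), part (a) forces $Z=(1+o(1))\gamma$. For fixed $\eta>0$, the range $|v-\gamma|>\eta\gamma$ then contributes at most $Me^{-\eta^2\gamma^2/8+o(\gamma^2)}=o(V)$ to the integral in (A.7), even with an extra factor $v$. Integrating (A.6) gives, uniformly in $i$,
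$$\nabla_iV=\frac{\gamma V}{\sqrt{\ell d}}\big(\nabla\xi(z_i,z_i')+o(1)\big).$$
We square, sum over $i$, and use $Q(|\nabla\xi|^2)=\kappa\ell+O(\varepsilon)$. ∎

We now compute the tail of $V$ from the flux through its level sets. Testing against a truncation of the solution is a standard device for equations with measure data (Boccardo and Gallouët, 1989).

*Proof of Proposition 2.1.* Let $g\ge0$ be continuous with compact support in $(0,\infty)$. Define
$$\Psi(y)=\int_y^\infty g,\qquad W=\min\{1,(3-D/\varepsilon)_+\}\,\Psi(V/M).$$
At $z'=z$ we have $Q(g_0)=0$, hence $D\ge c$, so $W$ vanishes near $z$. Away from $z$, the Laplacian of $V$ on $\mathcal F^d$ is $-K_T$. Integration by parts gives
$$-\mathbb E[\nabla V\cdot\nabla W]=\mathbb E[K_TW].\tag{A.8}$$
Since $Z$ is tight, Lemma A.1(a) and (A.4) show that $W\to\int g$ in probability. As $W$ is bounded, (A.3) implies that the right side of (A.8) tends to $\int g$.

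Consider the left side. Where $\nabla W\ne0$, we have $D\le4\varepsilon$ and $V\le CM$. In case (G) this follows by applying Lemma A.1(b) at a neighbor where $W\ne0$, if $W$ vanishes at the point itself. At such points $|\nabla V|\le CM\sqrt d$ and $|\nabla W|\le C\sqrt d$. By (A.4), the set $\{D>\varepsilon\}$ contributes $o(1)$.

On $\{D\le\varepsilon\}$, the integrand is $-\nabla V\cdot\nabla\Psi(V/M)$, which is nonnegative. Let $I\subset(0,\infty)$ be a compact interval. If $g\ge1$ on a neighborhood of $I$, then the integrand is at least $|\nabla V|^2/M$ where $V/M\in I$. In case (G) we use here the mean value theorem and Lemma A.1(b). Lemma A.1(c) and (A.4) now give
$$\gamma^2M\,\mathbb P(V/M\in I)=O(1).$$

For general $g$, choose $I$ with the support of $g$ in its interior. For the same reasons, the integrand on $\{D\le\varepsilon\}$ equals
$$\kappa\gamma^2M\big[(V/M)^2g(V/M)+o(1)\mathbb 1_I(V/M)\big].$$
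The error term has expectation $o(1)$ by the preceding bound. Thus the measures $\kappa\gamma^2M\,\mathbb P(V/M\in dy)$ converge vaguely to $y^{-2}dy$ on $(0,\infty)$. In particular,
$$\mathbb P(M<V\le2M)=\frac{1+o(1)}{4\kappa M\log M}.$$

Since the sequence $M$ was arbitrary, this estimate holds uniformly at all levels between $M$ and $M^B$, for any fixed $B$. For large $B$, Lemma A.1(a), (A.4) and Hoeffding's inequality for $Z$ give $\mathbb P(V>M^B)\le CM^{-3}$. Summing over dyadic intervals proves the formula. It is uniform in $z$ because the sequence $z\in\mathcal T_d$ was arbitrary. ∎

*Proof of Theorem 2.2.* Take $M=m$, so that $b=m/(\kappa\gamma^2)$ and $v=\gamma$ at $t=t_m$. Note that $t_m\to\infty$ and $t_m\le T$. Decompose $G=V-T+R+H$, where
$$R=\int_T^\infty(K_t-1)\,dt,\qquad H=\int_0^\infty(h_t(s,s')-1)K_t\,dt.$$
A subscript $aj$ denotes evaluation at $x'=x_{aj}$. Constants common to all classes cancel in $u_a$. By (A.3), $R$ has mean zero and bounded variance, so $\sum_jR_{aj}=O_P(\sqrt m)=o_P(b)$.

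**1. The noise.** Proposition 2.1 holds uniformly at levels between $m^{1/4}$ and $m$. For each fixed $y>0$ it gives $\mathbb E[V^2;V\le yb]\le\sqrt m+Cyb/\log m$, and
$$m\mathbb P(V>yb)\to\frac1y,\qquad\limsup\frac m{b^2}\mathbb E[V^2;V\le yb]\le Cy.\tag{A.9}$$

We use the convergence criterion for i.i.d. arrays of random vectors $X$ (Kallenberg, 2002, Chapter 15). Suppose that $m\mathbb P(X\in\cdot)$ converges vaguely, away from $0$ and with no mass escaping to infinity, to a Lévy measure. Suppose also that $\lim_{y\to0}\limsup m\mathbb E[|X|^2;|X|\le y]=0$. Then the sums of $m$ copies, centered by truncated means, converge to the infinitely divisible law with that Lévy measure and no Gaussian part. By (A.9),
$$\Lambda_{a,d}(z):=\frac1b\sum_{j=1}^m\big(V_{aj}-\mathbb E[V;V\le b]\big)$$
converges in law to $\Lambda_a$. These sums are independent for different $a$.

Let $\tilde z$ be a second test point, with associated quantities $\tilde V,\tilde Z,\tilde D$. Outside a set of vanishing probability, $z,\tilde z\in\mathcal T_d$ and $|\frac1d\sum_i\xi(z_i,\tilde z_i)|\le d^{-1/4}$. Then $Z+\tilde Z$ is a sum of independent centered terms of size $O(d^{-1/2})$, with total variance $2+o(1)$.

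If $V,\tilde V>yb$ and $D,\tilde D\le\varepsilon$, Lemma A.1(a) gives $Z+\tilde Z\ge(2-o(1))\gamma$. Bernstein's inequality and (A.4) yield
$$\mathbb P(V>yb,\ \tilde V>yb)\le m^{-2+o(1)}.$$
The joint Lévy measure is thus supported on the coordinate axes, so the two limits are independent.

**2. The arrival time.** Fix $y\ge1$ and let $\mathcal E=\{D\le\varepsilon,\ V\le yb\}$. All $km$ labels lie in $\mathcal E$ with probability at least $1-k/y-o(1)$. Set $q(t)=\mathbb E[K_t;\mathcal E]\in[0,1]$. We claim that
$$q(t_m+\eta)\to\mathbb 1_{\eta>0}\quad(\eta\ne0),\qquad\int_0^{t_m-1}q(t)\,dt\le Cm^{-c}.\tag{A.10}$$

The number $q(t)$ is the probability of $\mathcal E$ under the product measure $K_t\nu^d$. Under this measure, $Z$ has mean $r(\ell d)^{-1/2}\sum_i\xi(z_i,z_i)=(1+o(1))v$, uniformly in $t$. On $\mathcal E$, Lemma A.1(a) gives $Z\le(1+o(1))\gamma$. For $\eta>0$ and $t\le t_m-\eta$, Hoeffding's inequality therefore gives $q(t)\le e^{-c_\eta v^2}$. This proves the limit for negative shifts. Since $|dt|=dv/(\kappa v)$, it also proves the integral bound.

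At $t=t_m+\eta$ with $\eta>0$, the mean of $Q$ is within $\sqrt{(\log d)/d}+Cr\le\varepsilon/2$ of $\nu^2$, provided $C_0$ is large. Its fluctuations are $O_P(d^{-1/2})$. With probability tending to one, we thus have $D\le\varepsilon$ and $Z=(e^{-\kappa\eta}+o(1))\gamma$. Lemma A.1(a) then gives $V\le yb$, which proves (A.10).

**3. The signal.** Write $H=H'+H''$, where $H'$ is the integral over $[0,t_m-1]$. Let $\mathbb E_a$ denote expectation over a point $(s',z')$ of class $a$. The event $\mathcal E$ depends only on $z'$, which is independent of $s'$, and $\mathbb E_a|h_t(s,s')-1|\le C$. Hence
$$\mathbb E_a[|H'|;\mathcal E]\le Cm^{-c},\tag{A.11}$$
and $\sum_j(H'\mathbb 1_{\mathcal E})_{aj}=o_P(b)$.

Since $|h_t-1|\le Ce^{-\lambda_1t}$ for $t\ge1$, we have
$$|H''|\le Ce^{-\lambda_1t_m}\Big(V+\int_T^\infty e^{-\lambda_1(t-T)}K_t\,dt\Big).\tag{A.12}$$
The last integral is bounded in $L^2$ by (A.3). By (A.9), the variance of $\sum_j(H''\mathbb 1_{\mathcal E})_{aj}$ is at most $Ce^{-2\lambda_1t_m}(yb^2+m)=o(b^2)$. Its mean, minus the average of these means over the classes, is
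$$m\int_{t_m-1}^\infty\big(e^{-t\mathcal L_{\mathcal S}}(f_a-\bar f)\big)(s)\,q(t)\,dt=\frac m\lambda e^{-\lambda t_m}\big(\varphi_a(s)+o(1)\big),$$
by (2.2), (A.10) and dominated convergence. The right side is $b\beta_d(\varphi_a(s)+o(1))$. Since $y$ can be taken arbitrarily large, the theorem follows. ∎

### A.2 Proofs for Section 2.2

*Proof of Theorem 2.3.* Passing to subsequences, we may assume that either $m\to\infty$ or $m$ is constant.

Suppose $m\to\infty$. Then $\beta_d$ tends to $0$, $\beta$ or $\infty$ in the three cases. When the limit is finite, the limiting scores in Theorem 2.2 almost surely have no ties. Dominated convergence in $s$ shows that $\mathbb E\,\mathrm{Acc}$ has the stated limit, where $A(0)=1/k$ by symmetry. The statement for two test points shows that $\mathbb E\,\mathrm{Acc}^2$ tends to its square. This gives convergence in probability. When $\beta_d\to\infty$, the decision agrees with $\arg\max_a\varphi_a(s)$ with probability tending to one, for almost every $s$. This gives the third case.

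Suppose $m$ is constant. We use the estimates of Section A.1 with $M=d$. For $r\le C_1\varepsilon$, the error in (A.5) is now $o(\min\{v,1\})$. As $Z$ is tight, it follows that $V$ is tight and
$$V+R=\Phi(Z)+o_P(1),\qquad\Phi(Z)=\int_0^\infty\big(e^{vZ-v^2/2}-\mathbb 1_{v<1}\big)\frac{dv}{\kappa v}.$$
The function $\Phi$ is continuous and strictly increasing. The bounds (A.11) and (A.12), with $d$ in place of $m$, give $H=o_P(1)$. By the central limit theorem, $(Z,\tilde Z)$ converges to a pair of independent standard normal variables. The scores $U_a+mT$ thus converge to i.i.d. variables without atoms, independently at two test points. As before, $\mathrm{Acc}\to1/k$ in probability.

Finally, let $F$ be the Landau distribution function, which has a bounded continuous density, and put $J=\int(F')^2F^{k-2}>0$. Since $\sum_a\varphi_a=0$, the probability in the definition of $A$ has derivative $J\sum_{a'}(\varphi_a-\varphi_{a'})=Jk\varphi_a$ at $\beta=0$. Therefore
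$$A'(0)=J\sum_a\int\varphi_a(f_a-\bar f)\,d\mu=J\sum_a\int\varphi_a^2\,d\mu>0.\qquad∎$$

**Remark A.2.** In case (G), normalizing by the degree-weighted mean subtracts from $G(\cdot,x')$ the number $\int\deg\,G(\cdot,x')\,d\mu_d\big/\int\deg\,d\mu_d$. The degree is a sum of functions of single coordinates. The numerator therefore has the form $g_1(s')+\sum_ig_2(z_i')$, with fixed functions $g_1,g_2$ and $\nu(g_2)=0$. The denominator is at least $cd$. The scores change by $O_P(m/d+\sqrt{m/d})$, which is $o_P(b)$ if $m\to\infty$ and $o_P(1)$ if $m$ is constant. Theorems 2.2 and 2.3 are unaffected.

### A.3 Proofs for Section 2.3

*Proof of Theorem 2.5.* Put $\Sigma=\sigma\otimes\sigma$, and define $D$ and $\mathcal T_d$ with $\sigma$ in place of $\nu$. Fix $z\in\mathcal T_d$ and let $z'\sim\sigma^{\otimes d}$. With $\varepsilon=C_0\sqrt{\log(md)/d}$ and $\eta=(md)^{-3}$, we have $\mathbb P(D>\varepsilon)\le\eta$, as in (A.4).

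**1. Bounded times dominate.** Let $(\kappa_i,\psi_i)$ be the orthonormal nonconstant eigenpairs of $\mathcal L_{\mathcal F}$. As $t\to\infty$,
$$\Sigma(\log p_t)=\sum_ie^{-\kappa_it}\sigma(\psi_i)^2+O(e^{-2\kappa t}).$$
By assumption, this takes a positive value $4c_0$ at some time $t_*$.

Work on $\{D\le\varepsilon\}$. By (A.2) and $h_t\le Ct^{-C}$, times below a small $t_0<t_*$ contribute $O(1)$ to $G$. For $t\ge1$ we have $|h_tK_t-1|\le C(e^{-\lambda_1t}+dr)e^{Cdr}$. Times above a large fixed $t_1>t_*$ thus contribute at most $e^{c_0d}$ in absolute value. On the other hand,
$$Y:=\int_{t_0}^{t_1}K_t\,dt\ge e^{2c_0d},$$
since $d^{-1}\log K_t=\Sigma(\log p_t)+O(\varepsilon)$ on $[t_0,t_1]$. As $c\le h_t\le C$ on this interval,
$$cY\le G\le CY\quad\text{on }\{D\le\varepsilon\}.\tag{A.13}$$

**2. The tail of $Y$ varies slowly.** Uniformly for $t\in[t_0,t_1]$,
$$\lim_{\tau\to0}\nu^2\big((p_\tau-1)\log p_t\big)=\int\log p_t(\omega,\omega)\,d\nu-\nu^2(\log p_t)>0,$$
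because $p_t(\omega,\omega)\ge1$ and $\nu^2(\log p_t)<0$. Fix a small $\tau$, and identify measures with their densities. Since $p_\tau(\omega,\cdot)-1$ has $\nu$-mean zero, there is a smooth vector field $\zeta(\omega,\omega')$ in the second variable with $-\operatorname{div}(\Sigma\zeta)=(p_\tau-1)\,\nu\otimes\nu$. Integrating by parts and rescaling $\zeta$, we may assume that $\Sigma(\zeta\cdot\nabla\log p_t)\ge1$ on $[t_0,t_1]$.

Let $\Theta$ be the diffeomorphism of $\mathcal F^d$ that moves each $z_i'$ along $\zeta(z_i,\cdot)$ for time $1/d$. On $\{D\le\varepsilon\}$, it increases $\log K_t$ by
$$Q(\zeta\cdot\nabla\log p_t)+O(1/d)\ge\log2,$$
so it at least doubles $Y$. Its log-Jacobian with respect to $\sigma^{\otimes d}$ is $Q(\Sigma^{-1}\operatorname{div}(\Sigma\zeta))+O(1/d)$. This is $O(\varepsilon)$, because the integrand has $\Sigma$-mean zero. Writing $S(y)=\mathbb P(Y>y)$, we conclude that
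$$S(2y)\ge(1-C\varepsilon)S(y)-\eta\quad\text{for all }y>0.$$

**3. One label dominates.** We use a quantitative form of Darling's (1952) principle that sums with slowly varying tails are dominated by their maximum. Iterating the last inequality gives $S(2^{-i}y)\le C(3/2)^i(S(y)+\eta)$. It also gives $\mathbb P(y<Y\le2y)\le C\varepsilon S(y)+\eta$. Summing over dyadic intervals below $y$ yields
$$\mathbb E[Y/y;Y\le y]\le C\varepsilon S(y)+C\eta.$$

The values $Y_1,\dots,Y_n$ at the $n=km$ labels are i.i.d. Represent them as $Y_j=\inf\{y:S(y)\le w_j\}$, with $w_j$ independent and uniform on $(0,1)$. Then $S(Y_j)\le w_j$. If $j_*$ minimizes $w_j$, we have
$$\mathbb E\sum_{j\ne j_*}\frac{Y_j}{Y_{j_*}}\le Cn(n-1)\int_0^1(\varepsilon w+\eta)(1-w)^{n-2}dw=C(\varepsilon+n\eta)\to0.$$
By (A.13), with probability tending to one, the predicted class is that of the label with the largest $Y_j$. This class is uniformly distributed, with ties broken at random, and is independent of the class of the test point. ∎

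### A.4 Proofs for Section 3

*Proof of Theorem 3.1.* In both cases $\tau\ge T$ for large $d$. For every $x=(s,z)$ and $t\ge T$,
$$\|h_tK_t-1\|^2_{L^2(\mu_d)}=h_{2t}(s,s)\prod_ip_{2t}(z_i,z_i)-1\le C\big(e^{-2\lambda_1t}+de^{-2\kappa t}\big).$$
Since the $f_a$ are bounded, Minkowski's inequality shows that each vote $\int_\tau^\infty(h_tK_t-1)\,dt$ has standard deviation at most $C(e^{-\lambda_1\tau}+\sqrt d\,e^{-\kappa\tau})$. Computing the mean from (2.2), we find
$$u^\tau_a(x)=\frac m\lambda e^{-\lambda\tau}\big(\varphi_a(s)+o(1)\big)+O_P\Big(\sqrt m\,\big(e^{-\lambda_1\tau}+\sqrt d\,e^{-\kappa\tau}\big)\Big).$$
In the first case, $e^{-\lambda\tau}=(\ell d)^{-\lambda/2\kappa}$ and the error is $O_P(\sqrt m)$. In the second case, the error is $O_P(\sqrt m\,e^{-\lambda\tau})$. In both cases the error is $o_P(me^{-\lambda\tau})$. For almost every $s$, the decision therefore agrees with $\arg\max_a\varphi_a(s)$ with probability tending to one, and dominated convergence completes the proof. ∎
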